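# What a Bandit Probe Scheduler Learns from Entropy Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probe scheduler of Justice and Hero pays the Exp3 bandit algorithm with the drop in entropy of an estimated endpoint posterior. Such payments telescope, and regret bounds do not say what is learned from them. The schedule is determined here as the forgetting factor $a$ tends to one, assuming fixed loop-free Markov routing, a trained estimator, and fixed suspects whose posterior entropy is smooth at the true parameters. Over horizons of order $(1-a)^{-2}$, the log-weights are shown to converge to an explicit diffusion. The variance reduction produced by a probe cancels from its drift. With one source, the limit is deterministic. If in addition there is no prior and exploration is small, the schedule settles at a two-thirds power law, although the total reward of every probe tends to zero. With a prior, an example is given in which the limiting schedule tends to the worst allocation available to Exp3. When the divergence between successive posteriors is paid instead, it tends to the best one.

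**Index Terms**

Network measurement, nonstochastic multiarmed bandit, recursive EM algorithm, diffusion approximation, optimal design

## I. Introduction

A monitor that wishes to locate the endpoints of a suspect transmission must first learn how the network routes messages. It does so by sending probes, and it must decide which ones to send. Justice and Hero [1] estimate the routing by a recursive EM algorithm with a forgetting factor and leave the choice of probes to Exp3 [2]. Each probe is rewarded with the resulting drop in entropy of the suspects' endpoint posteriors. In their experiment the schedule stays close to uniform, and they suggest that it needs much more time.

This paper asks where the schedule goes when it is given that time. The rewards are increments of a bounded function, so every scheduler collects a bounded total. A regret bound that grows with the horizon therefore says nothing about the question.

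We answer it in the limit of slow forgetting, under the assumptions of Section II-C. The probes may be fully ordered or fully unordered. The schedule does move, but the variance reduction that the reward is meant to detect plays no part. The motion comes from the bias of the prior and from the noise in the rewards, which Exp3 converts into a drift. Even an oracle that pays the exact decrease in estimation error leaves the schedule uniform on this time scale.

In Bayesian design, the expected drop in entropy equals the expected divergence between the new and old posteriors [3]. Divergences are accordingly used as rewards in sensor management [4]. We find that the two rewards are far from interchangeable once the estimator forgets. On the same network, one can lead to the worst allocation and the other to the best.

Rewarding a learner for its own progress is an idea of Schmidhuber [5], and Graves et al. [6] studied it experimentally with a variant of Exp3. Diffusion limits for bandits are obtained in [7], and exponential weights with noisy payoffs are analyzed in [8]. In those two works the payoff noise is external and persists in the limit. Here it is generated by an estimator that the schedule controls, and it can disappear while leaving a drift behind, as in the Wong–Zakai effect [9]. Our proof uses correctors in the manner of Kushner [10].

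Probe allocation by explicit optimization of Fisher information is treated in [11], [12], and bandit descent on a variance appears in [13]. Our result for the divergence reward is close to these in spirit. We know of no earlier determination of what a bandit algorithm learns from the increments of a forgetting estimator.

The model is set out in Section II, and Section III controls the fluctuations of the estimator. Section IV proves the limit theorem, which Section V applies to networks with one source. Section VI treats the divergence reward, and Section VII lists what remains open.

## II. Scheduling Model

### A. Routing and Estimation

There are $M\ge2$ source/destination pairs, called *probes* and indexed by $j$ or $l$. A message bound for $d$ moves among sensors according to a transition matrix $\theta^d$. A *row* $r=(d,i)$ consists of a destination and a source or sensor $i$, and $\theta_r$ is its next-hop distribution. The entries of a row are *arcs*, and $r(f)$ is the row of arc $f$. An arc is *false* if its true probability is zero.

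Let $G_{jr}$ be the probability that probe $j$ uses row $r$. Rows used by no probe hold no counts and are omitted.

A probe reveals its set $y$ of activated sensors. Its likelihood $L(\theta')$ is the product of arc parameters along a route, summed over the admissible orderings of $y$. For an *ordered* probe only the actual ordering is admissible, and for an *unordered* probe all are. With $\psi_f=\partial_f\log L$, the E-step count of arc $f$ is $c_f(\theta')=\theta'_f\psi_f(\theta')$. The estimator of [1, Eqs. (15), (16), (19)] is

$$\bar c(k+1)=a\,\bar c(k)+c(\hat\theta(k)),\qquad \hat\theta_r=\frac{\bar c_r+b_r}{|\bar c_r+b_r|}.\tag{1}$$

Here $|\cdot|$ sums the entries of a row, and $b\ge0$ holds the pseudo-counts $\beta_0\hat\beta$ of the Dirichlet prior. False arcs with no pseudo-count and no initial count stay at zero and are deleted.

Section IV of [1] asserts that $\bar c(k)$ is monotone and hence converges. For $a<1$ and random routes it keeps fluctuating, and we make no use of that section.

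### B. Rewards and Weights

As in the scheduling experiment of [1], the suspects $y_t$ have been recorded before probing starts, so $b$ is constant. Let $\pi_t(\theta')$ be the endpoint posterior of suspect $t$, computed with any ordering distribution. Given nonnegative weights $\lambda_t$, put

$$\Phi(\theta')=-\sum_t\lambda_tH(\pi_t(\theta')),\qquad D(\theta'\|\theta'')=\sum_t\lambda_t\,\mathrm{KL}\big(\pi_t(\theta')\,\|\,\pi_t(\theta'')\big).$$

The *difference reward* of [1] and the *divergence reward* are, respectively,

$$R=\Phi(\hat\theta(k+1))-\Phi(\hat\theta(k)),\qquad R=D\big(\hat\theta(k+1)\,\|\,\hat\theta(k)\big).\tag{2}$$

Fix $\delta\in(0,1)$ and let $\eta=\delta/M$. Exp3 keeps log-weights $z$, with $z(0)=0$, and forms

$$q_j=\frac{e^{z_j}}{\sum_le^{z_l}},\qquad p_j=(1-\delta)q_j+\eta.\tag{3}$$

It draws a probe $J$ from $p$ and adds $\eta R/p_J$ to $z_J$. We write

$$\nu_r=\sum_jp_jG_{jr},\qquad \alpha_{jr}=G_{jr}/\nu_r,\qquad C_r=\operatorname{diag}(\theta_r)-\theta_r\theta_r^T.$$

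Since $p_j\ge\eta$, the visit rates $\nu_r$ are bounded away from zero.

### C. Assumptions

We set $\epsilon=1-a$ and let $\epsilon\to0$ with the network, the suspects, $b$ and $\delta$ fixed. The following hold throughout.

1. For each destination, the arcs of positive probability form an acyclic graph. The probes are either all ordered or all unordered.
2. The estimator starts trained: $\bar c_r(0)=\epsilon^{-1}\nu_r\theta_r+O(\epsilon^{-1/2})$, with $\nu_r$ evaluated at the uniform schedule, and false arcs have initial counts $O(1)$.
3. For each suspect and endpoint pair, the product of prior and likelihood is either positive at $\theta$ or identically zero. It is positive for at least one pair.

Assumption 2 describes the typical counts after a long run of uniform ordered probes. Assumption 3 makes $\Phi$ and $D$ smooth near $\theta$. Sections III and IV use no other property of the entropy, so $\Phi$ may be any function that is $C^3$ near $\theta$.

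## III. Estimator Fluctuations

We write $\Delta x=x(k+1)-x(k)$. The symbol $\mathbf E$ denotes expectation given the past, and $\mathbf E_j$ conditions also on $J=j$. Thus $\mathbf E=\sum_jp_j\mathbf E_j$ and $\mathbf E\Delta z_j=\eta\mathbf E_jR$.

We first show that the E-step cannot sustain a false arc.

**Lemma 1** *For a false arc $f$, let $\kappa_f=\sum_jp_j\mathbf E_j\psi_f(\theta)$. There is $c_0>0$ such that $\kappa_f\le(1-c_0)\nu_{r(f)}$ for all $f$ and $z$.*

*Proof:* For ordered probes $\psi_f=0$. For unordered probes $L(\theta)$ is the probability of $y$, so $\mathbf E_j\psi_f(\theta)$ is the sum of $\partial_fL(\theta)$ over the possible sets $y$.

Let $f$ lead from $i$ to $i'$. The sum is the total weight of pairs of disjoint true paths, one from the source to $i$ and one from $i'$ to the destination, whose sensors form a possible set. Suppose such a pair exists, and fix a topological order with the source first and the destination last. If $i$ preceded $i'$, the joined path would be increasing. It would then be the true route through $y$, contradicting the falsity of $f$.

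Hence the true route through $y$ leads from $i'$ to $i$. A route started at $i'$ therefore meets $i$ with some probability $c>0$, and disjointness excludes all such routes. This gives $\mathbf E_j\psi_f(\theta)\le(1-c)G_{j,r(f)}$. ■

Next put $X=\epsilon(\bar c+b)$, $n_r=|X_r|$ and $e=\hat\theta-\theta$. Let $c^\circ$ count the arcs actually used by the current probe, and define

$$m_r=|c_r^\circ|\in\{0,1\},\qquad \xi_r=c^\circ_r-m_r\theta_r,\qquad \chi=c(\hat\theta)-c^\circ.$$

The Markov property along the route gives

$$\mathbf E_j\xi_r=0,\qquad \mathbf E_j\xi_r\xi_{r'}^T=\mathbf 1\{r=r'\}\,G_{jr}C_r.$$

Every ordering of $y$ uses the same rows, so $|c_r|=m_r$. From Eq. (1),

$$\Delta X=\epsilon(c-X)+\epsilon^2b,\qquad \Delta e_r=\frac{\epsilon(\xi_r-m_re_r+\chi_r)}{n_r^+}+\frac{\epsilon^2(b_r-|b_r|\hat\theta_r)}{n_r(k+1)},\tag{4}$$

where $n_r^+=(1-\epsilon)n_r+\epsilon+\epsilon^2|b_r|$. We may use $n_r^+$ because the first numerator vanishes unless $m_r=1$. Note that $n_r^+$ is determined by the past.

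By acyclicity, every ordering but the actual one contains a false arc. Since $c$ is smooth near $\theta$, it follows that

$$\chi=\sum_{f\text{ false}}\hat\theta_f\,\big(\partial_fc(\theta)+O(\|e\|)\big).\tag{5}$$

Fix a horizon $T$ and set $\rho=\epsilon^{2/5}$.

**Lemma 2** *For either reward there are constants $A_1,A_2$ such that, with probability tending to one,*

$$\|e\|_\infty\le2\rho,\qquad |n_r-\nu_r|\le2A_1\rho,\qquad X_f\le2A_2\epsilon\tag{6}$$

*for all rows $r$, all false arcs $f$ and all $k\le T/\epsilon^2$.*

*Proof:* Let $k_*$ be the first time at which (6) fails, and consider $k<k_*$. For small $\epsilon$, the $n_r$ are bounded below and $\chi=O(\epsilon)$. Thus $\Delta e$, $R$ and $\Delta z$ are $O(\epsilon)$, and

$$\mathbf E_j\Delta e_r=-\epsilon G_{jr}e_r/n_r^++O(\epsilon^2).$$

Taylor's formula gives $\mathbf E_jR=O(\epsilon\rho)$. For small $\epsilon$ this constant is independent of $A_1,A_2$, which multiply only terms of lower order. Using Eq. (4) and Lemma 1,

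$$\begin{aligned}
\mathbf E\Delta e_r&=-\epsilon(\nu_r/n_r^+)e_r+O(\epsilon^2),\\
\mathbf E\Delta(n_r-\nu_r)&=-\epsilon(n_r-\nu_r)+O(\epsilon\rho),\\
\mathbf E\Delta(X_f/\epsilon)&\le\epsilon\big(b_f-\tfrac12c_0X_f/\epsilon\big).
\end{aligned}$$

Take $A_1,A_2$ large. Assign the level $h=\rho$ to each coordinate of $\pm e$, the level $A_1\rho$ to $\pm(n_r-\nu_r)$, and the level $A_2$ to $X_f/\epsilon$. Each of these processes starts below its level and has increments $O(\epsilon)$. While above its level, it has drift at most $-c\epsilon h$ for a constant $c>0$.

An excursion from $h$ to $2h$ in $N$ steps therefore requires the martingale part to gain at least $h/2+c\epsilon hN$. By Azuma's inequality, this has probability at most

$$\exp\left(-\frac{(h/2+c\epsilon hN)^2}{C\epsilon^2N}\right)\le\exp(-c'h^2/\epsilon)\le\exp(-c'\epsilon^{-1/5}).$$

A union bound over the $O(\epsilon^{-4})$ starting times and lengths completes the proof. ■

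From now on we work before $k_*$. Eqs. (4)–(6) give $\Delta e_r=\epsilon\xi_r/\nu_r+O(\epsilon\rho)$, together with

$$\mathbf E_j\Delta e_r=-\frac{\epsilon G_{jr}e_r}{n_r^+}+\frac{\epsilon^2(b_r-|b_r|\theta_r)}{\nu_r}+\frac{\epsilon}{\nu_r}\sum_{f\text{ false}}\hat\theta_f\,\mathbf E_j\partial_fc_r(\theta)+O(\epsilon^2\rho),\tag{7}$$

$$\mathbf E_j\,\Delta e_r\Delta e_{r'}^T=\mathbf 1\{r=r'\}\,\epsilon^2G_{jr}C_r/\nu_r^2+O(\epsilon^2\rho).\tag{8}$$

Write $x\simeq x'$ if the partial sums of $x-x'$, up to time $\min(k_*,T/\epsilon^2)$, tend to zero uniformly in probability. Since $\epsilon^2\rho\le\epsilon\rho^3=\epsilon^{11/5}$, terms of either order are $\simeq0$. The next lemma replaces the fast variables by their averages.

**Lemma 3** *Let $\Gamma$ be block diagonal with blocks $C_r/(2\nu_r)$. If $\varphi(z)$ and its first two derivatives are bounded, then for either reward and every false arc $f$,*

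$$\epsilon\varphi\,ee^T\simeq\epsilon^2\varphi\,\Gamma,\qquad \epsilon\varphi\,\hat\theta_f\simeq\frac{\epsilon^2\varphi\,b_f}{\nu_{r(f)}-\kappa_f}.$$

*Proof:* Let $W$ be adapted, with $W=O(\rho^2)$ and $\Delta W=O(\epsilon\rho)$. Since $\Delta\varphi=O(\epsilon)$ and $\mathbf E\Delta\varphi=O(\epsilon\rho)$,

$$\varphi\,\mathbf E\Delta W=\mathbf E\Delta(\varphi W)+O(\epsilon\rho^3).$$

The sum of $\Delta(\varphi W)$ telescopes to $O(\rho^2)$. Its martingale part has increments $O(\epsilon\rho)$, and so has total variance $O(\rho^2)$. Doob's inequality gives $\varphi\,\mathbf E\Delta W\simeq0$.

This applies to the entries of $ee^T$ and to $X_f$. By Eqs. (4), (7) and (8),

$$\begin{aligned}
\mathbf E\Delta(ee^T)&=-2\epsilon\,ee^T+2\epsilon^2\Gamma+O(\epsilon\rho^3),\\
\mathbf E\Delta X_f&=\epsilon^2b_f-\epsilon\hat\theta_f(\nu_{r(f)}-\kappa_f)+O(\epsilon^2\rho).
\end{aligned}$$

For the second claim, replace $\varphi$ by $\varphi/(\nu_{r(f)}-\kappa_f)$, as Lemma 1 permits. ■

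Lemma 3 also supplies the criterion by which a schedule should be judged. Let $I$ be the Hessian of $D(\cdot\|\theta)$ at $\theta$. Then $D(\hat\theta\|\theta)=\frac12e^TIe+O(\rho^3)$, so

$$\epsilon\,D(\hat\theta\|\theta)\simeq\frac{\epsilon^2}{4}V(p),\qquad V(p)=\sum_r\frac{\operatorname{tr}(I_{rr}C_r)}{\nu_r}.\tag{9}$$

To leading order, the time average of the posterior error is thus that of $\epsilon V(p)/4$. The words *best* and *worst* will refer to $V$ on the set $\mathcal P$ of probability vectors with all $p_j\ge\eta$.

## IV. Convergence Analysis

Let $g=\nabla\Phi(\theta)$, and define

$$\sigma_r^2=g_r^TC_rg_r,\qquad B_r=g_r\cdot(|b_r|\theta_r-b_r),\qquad \omega_{jr}=\frac1{\nu_r}\sum_{f\text{ false}}\frac{b_f\;g_r\cdot\mathbf E_j\partial_fc_r(\theta)}{\nu_{r(f)}-\kappa_f}.$$

These measure the effects on $\Phi$ of sampling noise, of shrinkage toward the prior, and of misordering by the E-step. Let $\mathbf 1_l$ be the $l$th unit vector, and let $\operatorname{Var}_q$ denote variance over a probe drawn from $q$.

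**Theorem 1** *Under Assumptions 1–3 and the difference reward, $z(\lfloor\tau/\epsilon^2\rfloor)$ converges in law on every bounded interval of $\tau$ to the solution of*

$$dz=A(z)\,d\tau+\eta\sum_{l,r}\frac{\sigma_r\sqrt{p_lG_{lr}}}{\nu_r}\left(\frac{\mathbf 1_l}{p_l}-\alpha_{\cdot r}\right)dW_{lr},\qquad z(0)=0,\tag{10}$$

*where the $W_{lr}$ are independent Brownian motions and*

$$\begin{aligned}
A_j={}&\eta\sum_r\frac{B_r(\alpha_{jr}-1)}{\nu_r}+\eta\sum_r\Big(\omega_{jr}-\alpha_{jr}\sum_lp_l\omega_{lr}\Big)\\
&+\frac{\eta^2(1-\delta)}2\sum_r\frac{\sigma_r^2\,G_{jr}\operatorname{Var}_q(G_{\cdot r})}{\nu_r^4}.
\end{aligned}\tag{11}$$

*Proof:* Let $u_r=g_r\cdot e_r$ and $K=\nabla^2\Phi(\theta)$. Taylor's formula gives

$$R=\big(g+Ke+O(\rho^2)\big)\cdot\Delta e+\tfrac12\Delta e^TK\Delta e+O(\epsilon^2\rho),$$

where the first factor is determined by the past. By Eqs. (7) and (8),

$$\mathbf E_jR=\sum_r\mathbf E_j\Delta u_r+Q_j+O(\epsilon\rho^3),\tag{12}$$

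$$Q_j=\sum_r\alpha_{jr}\left(-\epsilon\,(Ke)_r\cdot e_r+\frac{\epsilon^2\operatorname{tr}(K_{rr}C_r)}{2\nu_r}\right).$$

Lemma 3 shows that the two terms in parentheses cancel. Hence

$$\varphi\,Q_j\simeq0\tag{13}$$

for every $\varphi$ as in that lemma.

The linear part of (12) has size $\epsilon\rho$, which is too large to average directly. We remove it by setting

$$\tilde z_j=z_j-\eta\sum_r\alpha_{jr}(z)\,u_r.$$

Then $\tilde z-z=O(\rho)$, and Eqs. (12) and (13) give

$$\mathbf E\Delta\tilde z_j\simeq\eta\sum_r\big(\mathbf E_j\Delta u_r-\alpha_{jr}\mathbf E\Delta u_r\big)-\eta\sum_r\mathbf E\big[\Delta\alpha_{jr}\,(u_r+\Delta u_r)\big].\tag{14}$$

Insert Eq. (7) in the first sum. The terms containing $n_r^+$ cancel exactly, because $G_{jr}=\alpha_{jr}\nu_r$. After Lemma 3 is applied to $\hat\theta_f$, what remains is $\epsilon^2$ times the first line of (11).

For the second sum, write $\partial_l=\partial/\partial z_l$ and expand $\alpha_{jr}$:

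$$\mathbf E\big[\Delta\alpha_{jr}(u_r+\Delta u_r)\big]=\eta\sum_l\partial_l\alpha_{jr}\,\big(u_r\mathbf E_lR+\mathbf E_l[R\,\Delta u_r]\big)+O(\epsilon^2\rho).$$

Eqs. (7), (8) and (12) give

$$u_r\mathbf E_lR=-\epsilon u_r\sum_{r'}\alpha_{lr'}u_{r'}+O(\epsilon\rho^3),\qquad \mathbf E_l[R\,\Delta u_r]=\frac{\epsilon^2G_{lr}\sigma_r^2}{\nu_r^2}+O(\epsilon^2\rho).$$

By Lemma 3, the first expression may be replaced by $-\epsilon^2G_{lr}\sigma_r^2/(2\nu_r^2)$, which cancels half of the second. From Eq. (3),

$$\partial_l\alpha_{jr}=-\frac{G_{jr}\,\partial_l\nu_r}{\nu_r^2},\qquad \sum_lG_{lr}\,\partial_l\nu_r=(1-\delta)\operatorname{Var}_q(G_{\cdot r}).$$

The second part of (14) therefore contributes $\epsilon^2$ times the second line of (11). We have shown that $\mathbf E\Delta\tilde z\simeq\epsilon^2A(z)$.

For the noise, we have

$$\Delta\tilde z=\eta\epsilon\sum_r\frac{g_r\cdot\xi_r}{\nu_r}\left(\frac{\mathbf 1_J}{p_J}-\alpha_{\cdot r}\right)+O(\epsilon\rho).$$

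Its conditional covariance is $\epsilon^2$ times the diffusion matrix of (10), up to $O(\epsilon^2\rho)$.

The coefficients of (10) are bounded and Lipschitz. The equation is thus well posed, and the coefficients may be evaluated at $\tilde z$ in place of $z$. After $k_*$, continue $\tilde z$ by an Euler scheme for (10) driven by fair signs. By Lemma 2, this changes it with vanishing probability.

We now apply the diffusion approximation theorem [14, Ch. 7, Thm. 4.1]. It states that processes with convergent initial values and uniformly vanishing jumps converge in law to a well-posed diffusion, provided their accumulated conditional means and covariances approach the integrals of its coefficients uniformly in probability. These conditions have been verified for $\tilde z$, and $z$ has the same limit. ■

The Hessian of $\Phi$, through which a reduction in variance would be rewarded, is absent from the limit.

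**Corollary 1** *If $\nabla\Phi(\theta)=0$, the limiting schedule is uniform for all $\tau$. This holds for the oracle $\Phi=-D(\cdot\|\theta)$. It also holds for the entropy reward when each true posterior is uniform on its support.*

*Proof:* All coefficients of (10) vanish when $g=0$. In both examples $\theta$ is a local extremum of $\Phi$. ■

An informal calculation explains the cancellation (13). A weighted mean has variance proportional to $\sum w^2/(\sum w)^2$. A new observation of weight one changes this by about $(\sum w-2\sum w^2)/(\sum w)^3$, and geometric weights have $\sum w\approx2\sum w^2$. An observation therefore helps only as it ages, when other probes are collecting the reward.

## V. Limiting Schedules for a Single Source

With one source, each row $r$ belongs to one probe $j$, and $\nu_r=p_jG_{jr}$. Then $\alpha_{\cdot r}=\mathbf 1_j/p_j$, so the noise in (10) and the $\omega$ terms in (11) vanish. Summing over the rows of probe $j$, put

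$$S_j^2=\sum_r\sigma_r^2/G_{jr},\qquad \bar B_j=\sum_rB_r/G_{jr}.$$

Terms common to all $z_j$ do not affect $q$. For ordered and unordered probes alike, the limit is therefore the deterministic flow

$$\dot q_j=q_j\Big(F_j-\sum_lq_lF_l\Big),\qquad F_j=\frac{\eta\bar B_j}{p_j^2}+\frac{\eta^2(1-\delta)}2\,S_j^2\,h(q_j),\tag{15}$$

where

$$h(x)=\frac{x(1-x)}{((1-\delta)x+\eta)^4}.$$

### A. Scheduling Without a Prior

**Theorem 2** *Under Assumptions 1–3 and the difference reward, suppose there is one source, $b=0$, all $S_j>0$, and $(S_{\max}/S_{\min})^2\le1/(10\delta^3)$. Let $x_0=\eta/(3(1-\delta))$.*

*(i) The total reward paid to any one probe over $T/\epsilon^2$ ticks tends to zero in probability.*

*(ii) As $\tau\to\infty$, the flow (15) converges to the unique point at which all $q_j>x_0$ and all $S_j^2h(q_j)$ are equal.*

*(iii) As $\delta\to0$, the resulting schedule tends to the unique probability vector with*

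$$\frac{p_j^3}{1-p_j}\propto S_j^2.\tag{16}$$

*Proof:* (i) When $b=0$, the estimated rows of probe $j$ change only when $j$ is sent. The linear parts $g\cdot\Delta e$ of its rewards thus telescope to $O(\rho)$. The remainder $\mathbf 1\{J=j\}(R-g\cdot\Delta e)$ is $O(\epsilon\rho)$, so its martingale part vanishes in the limit. Its conditional mean is $p_jQ_j+O(\epsilon\rho^3)$, which is $\simeq0$ by (13).

(ii) We have

$$\frac{h'(x)}{h(x)}=\frac1x-\frac1{1-x}-\frac{4(1-\delta)}{(1-\delta)x+\eta},$$

which is negative on $[x_0,1)$. The hypothesis forces $\delta<1/2$, so $x_0<1/M$. Direct substitution gives

$$h(x_0)\ge\frac{27}{256\,\delta^3}\,h(1/M)>\frac{S_{\max}^2}{S_{\min}^2}\,h(1/M).\tag{17}$$

Suppose all $q_j>x_0$. An index maximizing $F_j$ has $\dot q_j\ge0$, and hence $\dot F_j\le0$. Thus $\max_jF_j$ does not increase, and

$$S_j^2h(q_j)\le S_{\max}^2h(1/M).\tag{18}$$

By (17), the flow stays a positive distance from the boundary $q_j=x_0$.

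The function $\sum_j\int_{x_0}^{q_j}F_j$ has time derivative $\operatorname{Var}_q(F)$. By LaSalle's principle, the $F_j$ are equal at every limit point. There is only one such point, since each $F_j$ is strictly decreasing in $q_j$ and $\sum_jq_j=1$.

(iii) For $x\ge x_0$ we have $h(x)\ge(1-x)/(256x^3)$. Eq. (18) therefore keeps every $q_j$ away from zero as $\delta\to0$, and so also away from one. Any limit point satisfies (16). The solution is unique because $x^3/(1-x)$ is increasing. ■

When all $p_j$ are small, (16) is approximately $p_j\propto S_j^{2/3}$. By Lemma 3, the mean square error of $\Phi(\hat\theta)$ is proportional to $\sum_jS_j^2/p_j$, which Neyman's allocation $p_j\propto S_j$ minimizes [15]. The scheduler moves part of the way toward that allocation while every probe earns nothing.

The cause is the importance weight $1/p_j$. A gain raises $p_j$, so the loss that later undoes it is divided by a larger number. Each fluctuation leaves a small net increase in $z_j$.

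### B. Scheduling With a Prior

The prior term in (15) can have either sign, and it can dominate.

**Theorem 3** *For every $M\ge3$ and $\delta\in(0,1)$, there is an instance with one source, two sensors, one suspect and $\beta_0=1$ in which the limiting schedule under the entropy reward satisfies $V(p(\tau))\to\max_{\mathcal P}V$. This maximum is $1/\delta$ times the value for uniform probing, and at least $M(1-\delta)/(2\delta)$ times the minimum.*

*Proof:* A message for destination $j$ visits sensor 1 with probability $t_j$, visits sensor 2 otherwise, and is then delivered. Take $t_1=1/4$, $t_2=3/4$, and $t_j=1/2$ for $j\ge3$. The source row has pseudo-count $1/2$ on each sensor, and false arcs have no counts or pseudo-counts. The suspect activates sensor 1 and has endpoint prior $(6/7,1/7,0,\dots,0)$.

Its posterior is $(2/3,1/3,0,\dots,0)$. The derivative of $\Phi$ with respect to the log-odds $\log(6t_1/t_2)$ is $\mu=\frac29\log2<1$. It follows that

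$$\bar B_1=-\mu,\quad S_1^2=3\mu^2,\qquad \bar B_2=-\mu/3,\quad S_2^2=\mu^2/3,$$

while $F_j=0$ for $j\ge3$.

Since $p_j=(1-\delta)q_j+\eta$, we have $\eta(1-\delta)q_j\le p_j^2/4$. For $j=1,2$ this gives

$$F_j\le\frac{\eta(\bar B_j+S_j^2/8)}{p_j^2}\le\eta(\bar B_j+S_j^2/8)<0.$$

Hence $q_1,q_2\to0$ and $p_1,p_2\to\eta$.

Here $V=v_1/p_1+v_2/p_2$ with $v_1,v_2>0$, so $V$ tends to its maximum $(v_1+v_2)M/\delta$. Uniform probing gives $(v_1+v_2)M$. The choice $q_1=q_2=1/2$ gives at most $2(v_1+v_2)/(1-\delta)$. ■

In this example the scheduler learns to avoid the only two probes that bear on the suspect. For the values $M=150$ and $\delta=0.1$ used in [1], its error is at least 675 times the best.

## VI. Scheduling by Divergence

The second reward in (2) is computed from the same two posteriors as the first. It removes these defects for any number of sources and any prior.

**Theorem 4** *Under Assumptions 1–3 and the divergence reward, $z(\lfloor\tau/\epsilon^2\rfloor)$ converges in probability, uniformly on bounded intervals, to the solution of $\dot z=-\frac\eta2\nabla_pV(p)$ with $z(0)=0$. This solution satisfies*

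$$V(p(\tau))-\min_{\mathcal P}V\le\frac{2\log M}{\eta\tau}.\tag{19}$$

*Proof:* We have $R=\frac12\Delta e^TI\Delta e+O(\epsilon^2\rho)$. By Eq. (8),

$$\mathbf E\Delta z_j=\frac{\eta\epsilon^2}2\sum_r\frac{G_{jr}\operatorname{tr}(I_{rr}C_r)}{\nu_r^2}+O(\epsilon^2\rho)=-\frac{\eta\epsilon^2}2\frac{\partial V}{\partial p_j}+O(\epsilon^2\rho).$$

The martingale increments are $O(\epsilon^2)$, so their sum vanishes. Lemma 2 and Gronwall's inequality give the first claim.

Along the limit, $\dot V=-\frac12\eta(1-\delta)\operatorname{Var}_q(\nabla_pV)\le0$. Let $p^*$ minimize $V$ on $\mathcal P$, and let $q^*$ correspond to it through (3). Since $V$ is convex,

$$\frac{d}{d\tau}\mathrm{KL}(q^*\|q)=-\frac{\eta}{2(1-\delta)}(p-p^*)\cdot\nabla_pV\le-\frac\eta2\big(V(p)-V(p^*)\big).$$

Integrate, using the monotonicity of $V$ and $\mathrm{KL}(q^*\|q(0))\le\log M$, to obtain (19). ■

Mixing a schedule with the uniform one as in (3) retains at least a fraction $1-\delta$ of each $\nu_r$. The minimum in (19) is therefore within a factor $1/(1-\delta)$ of the value of any fixed allocation, even one chosen with knowledge of $\theta$.

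## VII. Summary and Future Work

We have identified the limit, under slow forgetting, of Exp3 paid with entropy differences. Variance reduction cancels from this limit, which leaves the schedule to be driven by prior bias and reward noise. The result can be a two-thirds power law or the worst available allocation. Paying the divergence between successive posteriors leads to the best one.

Three restrictions remain. First, we let $\epsilon\to0$ before $\tau\to\infty$, with constants that depend on the network. The theorems therefore say nothing quantitative about the 200-tick experiment of [1], or about infinite horizons at fixed $\epsilon$. Second, the estimator is assumed to start near the true routing. Third, Assumption 3 excludes endpoints that only the pseudo-counts make possible. The entropy is not differentiable at $\theta$ in that case, and the time scale may change.
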